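# Preferences Make the Curse of Dimensionality Doubly Exponential for Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Preference-based Reinforcement Learning (PbRL) in continuous domains often pair a Lipschitz assumption with a Gaussian Process model of the reward. We ask what the Lipschitz assumption achieves alone. Consider a known deterministic system with state-action space in $[0,1]^d$ and an unknown 1-Lipschitz reward. If rewards are observed at each step, $\lceil 2/\varepsilon\rceil^d$ episodes suffice to come within $\varepsilon$ of the best average reward, for every horizon $H$. We prove that if exact differences of returns are observed instead, the minimax number of episodes $N$ satisfies

$$\log N=\min\{\Theta(d\log H),\ (1/\varepsilon)^{\Theta(d)}\}$$

for large $d$, $H\ge d^4$ and $1/d\le\varepsilon\le 1/64$. At long horizons, preferences are therefore exponentially more expensive than rewards, and the regret exponent rises from at most $1-1/(d+1)$ to at least $1-d^{-\Omega(d)}$. The proof uses low-degree polynomials to hide one good trajectory among doubly exponentially many that are exactly tied.

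## 1. Introduction

In PbRL, an agent learns from comparisons between whole trajectories. Zhang & Ramponi (2023) study a continuous version in which a comparison reveals the exact difference of two returns. They state a regret bound for Lipschitz preferences in terms of a quantity $I_K^g$, the accumulated uncertainty of a calibrated model over $K$ pairs of trajectories. They then bound this quantity for Gaussian Process (GP) models.

How large must it be when the reward is only Lipschitz? There is a natural reason to expect the usual curse of dimensionality and no more. A trajectory has $dH$ coordinates, but its average reward is a linear functional of one function of $d$ variables. Up to error $\varepsilon$, that function has $O(1/\varepsilon)^d$ parameters, and each comparison is a noiseless linear equation.

We show that this expectation is wrong by an exponential. Variations of the reward at scales far below $\varepsilon$ can cancel all the information that comparisons would give about its coarse shape.

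**Contributions**

1. We construct $\exp((1/\varepsilon)^{\Omega(d)})$ probability measures on the cube, for $\varepsilon\ge 1/d$, with the following property. For each one, some 1-Lipschitz function has mean of order $\varepsilon$ under it and exactly the opposite mean under all the others (Theorem 4.1).
2. We turn these measures into trajectories of a Lipschitz system. Together with two elementary algorithms, this gives the sample complexity stated in the abstract (Theorem 4.2).
3. We deduce lower bounds on the regret of every learner and on the complexity of every calibrated preference model (Corollary 4.3).

The lower bounds hold for exact feedback, so they also hold for noisy or binary comparisons generated from return differences. To our knowledge, they are the first for Lipschitz rewards that exceed the $(1/\varepsilon)^{O(d)}$ cost of the bandit problem.

### 1.1. Related Work

**Preference and Trajectory Feedback** For tabular and linear rewards, trajectory feedback has polynomial cost (Efroni et al., 2021; Pacchiano et al., 2021). Kernel and GP models are treated by Zhang & Ramponi (2023), Pavlovic et al. (2026) and Nabail et al. (2026). Chen et al. (2022) allow general classes, at a price given by an eluder dimension over trajectories.

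The closest earlier separation is due to Chen et al. (2025). For a $d$-dimensional generalized linear reward and $H=2$, they show that outcome feedback needs $e^{\Omega(d)}$ samples, while per-step feedback needs $\tilde O(d^2/\varepsilon^2)$. A bound of that size gives no separation for Lipschitz rewards, where per-step feedback already has exponential cost.

**Lipschitz Bandits** With noisy feedback and $H=1$, the regret exponent is $(d+1)/(d+2)$, both for rewards (Kleinberg et al., 2008) and for duels (Sharma et al., 2026).

**Misspecified Linear Models** Du et al. (2020) and Lattimore et al. (2020) hide a good action among exponentially many nearly orthogonal feature vectors. We use the same needle-in-a-haystack argument. They remove the leftover correlations by an arbitrary perturbation of each action's value. Here that perturbation must itself come from a Lipschitz reward, which is the main difficulty. A related contrast between Hilbert and Banach spaces appears in greedy approximation (DeVore et al., 2013).

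**Techniques** We borrow restriction to axis-parallel lines from low-degree testing (Babai et al., 1991). The series (2) below is the classical way to correct an approximate idempotent, also used to compute the matrix sign function (Kenney & Laub, 1991). Cancelling errors across successive scales was suggested by Davie's (1973) work on the approximation problem.

## 2. Preliminaries

All distances use the sup norm. A *system* consists of compact sets $\mathcal S\subseteq[0,1]^p$ and $\mathcal A\subseteq[0,1]^q$ with $p+q\le d$, an initial state $s_0$, a horizon $H$, and dynamics $s_{t+1}=f(s_t,a_t)$. The learner knows the system. A policy determines a trajectory $\tau=(z_0,\dots,z_{H-1})$, where $z_t=(s_t,a_t)$.

**Assumption 2.1** (Regular Dynamics). The map $f$ is 3-Lipschitz. If two trajectories take the same actions after step $t$, then $\|z_{t'}-z'_{t'}\|\le H\|z_t-z'_t\|$ for all $t'\ge t$.

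The second condition limits the total amplification of any perturbation to a factor $H$. Our lower bounds therefore do not rely on sensitivity that is exponential in the horizon.

**Assumption 2.2** (Lipschitz Reward). The unknown reward $r:\mathcal S\times\mathcal A\to[-1,1]$ is 1-Lipschitz.

**Feedback** Write $R(\tau)=\sum_t r(z_t)$ and $g(\tau,\tau')=R(\tau)-R(\tau')$. After each episode except the first, the learner observes $g$ between the new trajectory and an earlier one. By telescoping, it then knows $g$ on all pairs of past trajectories, so the choice of comparator does not matter.

**Objective** A trajectory is *$\varepsilon$-optimal* if $\max_{\tau'}g(\tau',\tau)\le\varepsilon H$. Let $N_{\rm pref}(d,H,\varepsilon)$ be the least $K$ with the following property. On every system satisfying Assumption 2.1, some randomized learner uses $K$ episodes and, for every reward satisfying Assumption 2.2, outputs an $\varepsilon$-optimal trajectory with probability at least $2/3$. The regret is $\mathrm{Reg}(K)=\sum_{k\le K}\max_\tau g(\tau,\tau_k)$.

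Define $N_{\rm rew}$ in the same way for a learner that sees every $r(z_t)$. Such a learner can cut the cube into cells of side at most $\varepsilon/2$, visit each reachable cell once, and plan with the observed values. Hence

$$N_{\rm rew}(d,H,\varepsilon)\le\lceil 2/\varepsilon\rceil^d. \tag{1}$$

Taking $\varepsilon=4K^{-1/(d+1)}$ and then committing gives it regret at most $6HK^{1-1/(d+1)}$.

### 2.1. Classical Tools

We use three facts.

- A nonzero polynomial of total degree $D$ over a finite field $\mathbb F$ vanishes on at most a $D/|\mathbb F|$ fraction of points (Schwartz, 1980).
- A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Clipping preserves any interval that contains its range. In the sup norm, this applies coordinatewise to maps into a cube.
- For $G\in[0,1]$ with $G\ne1/2$,

$$\operatorname{sign}(2G-1)=(2G-1)\sum_{j\ge0}\binom{2j}{j}\big(G(1-G)\big)^j. \tag{2}$$

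The last fact follows from $\sum_j\binom{2j}{j}v^j=(1-4v)^{-1/2}$ and $1-4G(1-G)=(2G-1)^2$.

## 3. Hiding a Trajectory from Preferences

We first describe the occupancy measures and rewards of the hard instance. Fix integers $n$, $B\ge2$ and $m\ge3$ such that

$$(16m^2B)^{5m}\le B^{n-1}. \tag{3}$$

Let $\mathbb F$ be a field whose size $Q$ is a power of two in $[8m^2B,16m^2B)$. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ in $m$ variables with degree less than $m$ in each variable. Then $|\mathcal P|=Q^{m^m}$.

The learner will choose $P\in\mathcal P$, and the reward will depend on a hidden $P'\in\mathcal P$. Their agreement is

$$G(P,P')=\Pr_{x\in\mathbb F^m}[P(x)=P'(x)].$$

It equals 1 when $P=P'$ and is small otherwise. Its small values still leak information about $P'$, so we replace $G$ by $\operatorname{sign}(2G-1)$ and assign each term of (2) to its own spatial scale. A Lipschitz function can vary very little at fine scales. We therefore need an unbiased estimator of $G(1-G)$ that reads little of $P$ and is *always* small.

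**Probes** A *probe* is a tuple $\omega=(i,x,y,\phi,\phi')$, where $i\in\{1,\dots,m\}$, $x,y\in\mathbb F^m$, and $\phi,\phi'$ are univariate polynomials of degree less than $m$. It specifies two parallel lines

$$L(\xi)=(x_{<i},\xi,x_{>i}),\qquad L'(\xi)=(y_{<i},\xi,x_{>i}),\qquad \xi\in\mathbb F.$$

Let $Z=\{\xi:\phi(\xi)=P'(L(\xi))\}$ and $Z'=\{\xi:\phi'(\xi)=P'(L'(\xi))\}$. The *score* of the probe against $P'$ is

$$v_{P'}(\omega)=m\left(\frac{|Z\cap Z'|}{Q}-\frac{|Z|\,|Z'|}{Q^2}\right). \tag{4}$$

A *random probe of $P$* has independent uniform $i,x,y$, with $\phi=P\circ L$ and $\phi'=P\circ L'$.

**Labels** A *label of level $j\ge0$* is a tuple $(x,c,\omega_1,\dots,\omega_j)$, consisting of $x\in\mathbb F^m$, $c\in\mathbb F$ and $j$ probes. There are $mQ^{4m}\le Q^{5m}$ probes. By (3), the number of labels of level $j$ is at most $Q^{5m(j+1)}\le B^{(n-1)(j+1)}$. We can thus identify them with distinct points of the grid

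$$\{2^{-j}\}\times\big(B^{-j-1}\mathbb Z\cap[0,1)\big)^{n-1}\subset[0,1]^n. \tag{5}$$

**Measures** Let $\mu_P$ be the law of the point returned by Algorithm 1.

> **Algorithm 1** Sampling from $\mu_P$
>
> 1. Draw a level $j\ge0$ with probability $2^{-j-1}$.
> 2. Independently draw a uniform $x\in\mathbb F^m$ and random probes $\omega_1,\dots,\omega_j$ of $P$.
> 3. Return the label $(x,P(x),\omega_1,\dots,\omega_j)$.

**Rewards** On labels of level $j$, define

$$h_{P'}(x,c,\omega_1,\dots,\omega_j)=\frac{2^{j+1}}{4B}\binom{2j}{j}\big(2\cdot\mathbf 1[c=P'(x)]-1\big)\prod_{l=1}^j v_{P'}(\omega_l). \tag{6}$$

The measure $\mu_P$ does not depend on $P'$, and the function $h_{P'}$ does not depend on $P$.

## 4. Theoretical Guarantees

Below, $n_0$ and $d_0$ are sufficiently large absolute constants. We have not optimized any constant.

**Theorem 4.1.** *For integers $n\ge n_0$ and $B\ge2$, there are an index set $\mathcal P$ with*

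$$|\mathcal P|\ge(64B)^{\min(B,n)^{n/100}},$$

*probability measures $\mu_P$ on $[0,1]^n$, and 1-Lipschitz functions $h_P:[0,1]^n\to[-\frac14,\frac14]$ such that*

$$\int h_{P'}\,d\mu_P=\begin{cases}+1/(4B),&P=P',\\-1/(4B),&P\ne P'.\end{cases} \tag{7}$$

The shifted function $h_{P'}+1/(4B)$ has mean zero under every measure but one. So $|\mathcal P|$ is also a lower bound on the distributional eluder dimension (Jin et al., 2021) of the Lipschitz class, at every scale below $1/(2B)$.

**Theorem 4.2.** *Let $d\ge d_0$, $H\ge d^4$ and $0<\varepsilon\le1/64$. Put $E=\min(1/\varepsilon,d)^{d/2400}$. Then*

$$\tfrac12\min\Big\{H^{d/20},\ (1/\varepsilon)^{E}\Big\}\le N_{\rm pref}(d,H,\varepsilon)\le\min\Big\{2H\lceil4H^2/\varepsilon\rceil^d,\ \exp\big(2\lceil4/\varepsilon\rceil^{2d}/\varepsilon\big)\Big\}. \tag{8}$$

*In particular, if also $\varepsilon\ge1/d$, then $\log N_{\rm pref}=\min\{\Theta(d\log H),(1/\varepsilon)^{\Theta(d)}\}$.*

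At fixed accuracy, the cost of preferences thus grows as $H^{\Theta(d)}$ until it is doubly exponential in $d$. The cost (1) of rewards does not grow with $H$ at all.

We outline the argument here. Appendix A proves both theorems in full.

*Proof sketch.* The score (4) is $m$ times the covariance of two indicators, each of which is either constant or rarely nonzero. It is therefore at most $1/(8B)$ in absolute value. A hybrid argument shows that its mean is $G(1-G)$ (Lemma A.1).

The first property makes $h_{P'}$ decay as fast as the grid spacing in (5), so it is Lipschitz. The second turns $\int h_{P'}\,d\mu_P$ into the series (2), which gives (7) (Lemma A.2).

We then build a system in which the first action selects $P$ and the trajectory visits samples from $\mu_P$. The sampling error is small enough to be cancelled by a further Lipschitz term (Lemma A.3). Every comparison returns zero until the learner tries $P'$. The upper bounds are Lemma A.4. □

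**Regret and Preference Complexity** For $\varepsilon\le1/d$, the exponent $E$ equals $d^{d/2400}$. This limits the rates that any learner or calibrated model can attain.

**Corollary 4.3.** *Let $d\ge d_0$, $K\ge2$, $H\ge\max\{d^4,(2K)^{20/d}\}$ and $\gamma=d^{-d/2400}$. There is a system satisfying Assumption 2.1 with the following properties.*

*(i) Every learner has $\mathbb E\,\mathrm{Reg}(K)\ge HK^{1-\gamma}/(2d)$ for some reward satisfying Assumption 2.2.*

*(ii) Suppose a deterministic model maps $k$ observed comparisons to functions $\hat g_k,\sigma_k$, with $|g-\hat g_k|\le\alpha\sigma_k$ for every such reward consistent with the observations. Then for some reward and some sequence of $K$ pairs,*

$$\alpha^2\sum_{k=1}^K\sigma_{k-1}(\tau_k,\tau_k')^2\ge\frac{H^2K^{1-2\gamma}}{4d^2}.$$

The maximum of this sum of variances over sequences of pairs is the complexity $I_K^g$ of Zhang & Ramponi (2023).

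*Proof.* Apply Lemma A.3 with $M=2K$ and $\varepsilon=(2K)^{-\gamma}/d\ge K^{-\gamma}/(2d)$. This is allowed because $E=1/\gamma$.

(i) Fix the learner's random seed. When all feedback is zero, it tries at most $K$ first actions. A uniformly random $P'$ lies outside this set with probability at least $1/2$. In that case the feedback is indeed zero, and each episode has regret at least $2\varepsilon H$. The average regret is thus at least $\varepsilon HK$.

(ii) Number the actions and rewards $1,\dots,2K$, and let $\tau_k$ start with action $k$. Compare the pairs $(\tau_k,\tau_{2K})$ for $k\le K$ under reward $r_{K+1}$. Every answer is zero. Reward $r_k$ agrees with the first $k-1$ answers, but gives the $k$-th pair a value of at least $2\varepsilon H$. Hence $\alpha\sigma_{k-1}(\tau_k,\tau_{2K})\ge\varepsilon H$. □

## 5. Conclusion and Future Work

For Lipschitz rewards, exact preferences can require exponentially more episodes than per-step rewards, even when the dynamics are known. Much of the strength of GP-based guarantees for continuous PbRL therefore comes from the reward model, and continuity cannot replace it.

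The result has three limits.

- It is tight only for $\varepsilon$ at least an inverse power of $d$. For fixed $d$ and $\varepsilon\to0$, we do not know whether $\sup_H N_{\rm pref}$ is polynomial in $1/\varepsilon$. If it is, the degree is at least $d^{\Omega(d)}$.
- The doubly exponential regime needs very long horizons. The upper bound in (8) shows that this is unavoidable under Assumption 2.1.
- Our hard systems have finitely many actions and no process noise. We make no claim for systems whose noise blurs the fine scales.

## A. Proofs of Theorems 4.1 and 4.2

The first two lemmas concern the construction of Section 3.

**Lemma A.1.** *Every probe satisfies $|v_{P'}(\omega)|\le1/(8B)$. For a random probe of $P$, we have $\mathbb E\,v_{P'}(\omega)=G(1-G)$, where $G=G(P,P')$.*

*Proof.* Each of $Z,Z'$ is the zero set of a univariate polynomial of degree less than $m$. It is therefore all of $\mathbb F$ or has fewer than $m$ elements. If either set is $\mathbb F$, the two fractions in (4) are equal. Otherwise both lie in $[0,m/Q]$. Hence $|v_{P'}|\le m^2/Q\le1/(8B)$.

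For the mean, write $e(x)=\mathbf 1[P(x)=P'(x)]$. For independent uniform $x,y\in\mathbb F^m$, set

$$\rho_i=\mathbb E\big[e(x)\,e(y_{\le i},x_{>i})\big],\qquad 0\le i\le m.$$

Then $\rho_0=G$ and $\rho_m=G^2$. For fixed $i\ge1$, the lines $L,L'$ do not depend on $x_i$ or $y_i$, and

$$x=L(x_i),\qquad (y_{\le i-1},x_{>i-1})=L'(x_i),\qquad (y_{\le i},x_{>i})=L'(y_i).$$

Averaging first over $x_i$ and $y_i$ gives

$$\rho_{i-1}=\mathbb E\,\frac{|Z\cap Z'|}{Q},\qquad \rho_i=\mathbb E\,\frac{|Z|\,|Z'|}{Q^2}.$$

Since $i$ is uniform, $\mathbb E\,v_{P'}=\sum_{i=1}^m(\rho_{i-1}-\rho_i)=G-G^2$. □

**Lemma A.2.** *The function (6) extends to a 1-Lipschitz map $[0,1]^n\to[-\frac14,\frac14]$, and (7) holds.*

*Proof.* By Lemma A.1 and $\binom{2j}{j}\le4^j$, on labels of level $j$ we have

$$|h_{P'}|\le\frac{2^{j+1}4^j}{4B\,(8B)^j}=\frac12B^{-j-1}\le\frac14. \tag{9}$$

Take distinct labels of levels $j\le j'$. If $j=j'$, their distance is at least $B^{-j-1}$ by (5). If $j<j'$, their first coordinates differ by at least $2^{-j-1}\ge B^{-j-1}$. By (9), their values differ by at most $B^{-j-1}$. So $h_{P'}$ is 1-Lipschitz on the labels, and McShane's theorem extends it.

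Conditional on the level, the factors in (6) are independent under $\mu_P$. Lemma A.1 gives

$$\int h_{P'}\,d\mu_P=\frac{2G-1}{4B}\sum_{j\ge0}\binom{2j}{j}\big(G(1-G)\big)^j.$$

If $P=P'$, then $G=1$. Otherwise $P-P'$ is nonzero with total degree less than $m^2$, so $G\le m^2/Q<1/2$. In both cases, (2) yields (7). □

*Proof of Theorem 4.1.* Let $W=\min(B,n)$ and $m=\lfloor n\log W/(25\log n)\rfloor$. Then $m\le n/25$, so $16m^2\le n^2$ and

$$5m\log(16m^2B)\le10m\log n+5m\log B\le\tfrac35n\log B\le(n-1)\log B.$$

This is (3). For $n\ge n_0$, we also have $m\ge n\log W/(50\log n)\ge\sqrt n\ge3$. Hence $m\log m\ge(n/100)\log W$. Since $Q\ge8m^2B\ge64B$,

$$|\mathcal P|=Q^{m^m}\ge(64B)^{W^{n/100}}.$$

Lemma A.2 gives the remaining claims. □

**Lemma A.3.** *Let $d,H,\varepsilon,E$ be as in Theorem 4.2. Let $M$ be an integer with $2\le M\le\min\{H^{d/20},(1/\varepsilon)^E\}$. There are a system satisfying Assumption 2.1 with $M$ actions $a_P$, rewards $r_P$ satisfying Assumption 2.2, and a number $\Delta\ge2\varepsilon H$ with the following property. Under $r_{P'}$, a trajectory has return $\Delta/2$ if its first action is $a_{P'}$, and $-\Delta/2$ otherwise.*

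*Proof.* **Parameters.** Let $n=\lfloor(d-2)/3\rfloor\ge0.3d$ and $B=\lfloor1/(32\varepsilon)\rfloor\ge2$. Then $B^7\ge64B\ge1/\varepsilon$ and $n^7\ge d$, so $\min(B,n)^{n/100}\ge E$. Theorem 4.1 therefore supplies at least $M$ pairs $(\mu_P,h_P)$. Keep exactly $M$ of them.

Put $b=\lfloor\frac14\log_2H\rfloor$, $\delta=2^{-b}$ and $T=\lfloor(H-1)/(2b)\rfloor$. For $d\ge d_0$ and $H\ge d^4$, we have $H^{1/5}\le1/\delta\le H^{1/4}$ and

$$MH\le H^{n/5}\le\delta^{-n},\qquad bT\ge\frac H4,\qquad T\delta^2\ge\frac{\sqrt H}{\log_2H}\ge d\log H\ge\log(2M). \tag{10}$$

**Samples.** For each $P$, draw independent points $X_{P,1},\dots,X_{P,T+1}$ from $\mu_P$. By Hoeffding's inequality, for a given pair $(P,P')$ the bound

$$\Big|\frac1T\sum_{l=1}^Th_{P'}(X_{P,l})-\int h_{P'}\,d\mu_P\Big|\le\frac\delta2 \tag{11}$$

fails with probability at most $2e^{-2T\delta^2}\le1/(2M^2)$. Fix samples for which it holds for all $M^2$ pairs.

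**States.** Let $\mathcal S=[0,1]^{2n+2}$. Write a state as $(u,w,\lambda,\zeta)$, with an *address* $u\in[0,1]^n$, a point $w\in[0,1]^n$, and two scalars. The initial state is $s_0=(0,0,0,1)$.

The grid $(\delta\mathbb Z\cap[0,1))^n$ has a Hamiltonian path with steps of length $\delta$. By (10), this path contains $M$ disjoint segments $u_{P,1},\dots,u_{P,H-1}$. Let $a_P=u_{P,1}$ and $\mathcal A=\{a_P\}$. The total dimension is $3n+2\le d$.

For $1\le t\le H-1$, the state $s_{P,t}$ has address $u_{P,t}$. To define its other coordinates, split these times into consecutive blocks of length $2b$. There are $T$ full blocks and possibly one truncated block. In block $l$, with $X=X_{P,l}$, the coordinates $(w,\lambda,\zeta)$ run through

$$(2^{j-b}X,\ 2^{j-b},\ 0)\quad(j=0,\dots,b-1),\qquad\text{then}\qquad(X,\ 1,\ 2^{j-b})\quad(j=1,\dots,b).$$

Thus each sample is written at scale $\delta$, doubled up to full size, and held for $b$ steps.

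**Dynamics.** Set $f(s_0,a_P)=s_{P,1}$. For $t\le H-2$ and every action $a$, set $f(s_{P,t},a)=s_{P,t+1}$. The constructed states fall into four classes:

| Class | Condition | Next value of $(w,\lambda,\zeta)$ |
|---|---|---|
| Initial | $\lambda=0,\ \zeta=1$ | all coordinates in $[0,\delta]$ |
| Growing | $\lambda\le\frac12,\ \zeta=0$ | $(2w,2\lambda,\zeta')$ with $\zeta'\in\{0,2\delta\}$ |
| Holding | $\lambda=1,\ \zeta\le\frac12$ | $(w,1,2\zeta)$ |
| Resetting | $\lambda=1,\ \zeta=1$ | all coordinates in $[0,\delta]$ |

Take two distinct state-action pairs on which $f$ has been defined. Their distance $\rho$ is at least $\delta$.

If their classes differ, then $\rho\ge1/2$, so their images are within $1\le2\rho$.

If their classes agree, the table shows that the next values of $(w,\lambda,\zeta)$ are within $2\rho$. In the initial class, the next addresses are the two actions, which are within $\rho$. In the other classes, each address moves by $\delta$, so the next addresses are within $\rho+2\delta\le3\rho$.

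So $f$ is 3-Lipschitz, and we extend it to $\mathcal S\times\mathcal A$ by McShane's theorem. Distinct reachable pairs are at least $\delta\ge1/H$ apart, and the cube has diameter 1. This gives the second condition of Assumption 2.1.

**Rewards.** On the constructed states, define

$$\tilde r_{P'}(u,w,\lambda,\zeta)=\tfrac12h_{P'}(w)\,\mathbf 1[\lambda=1].$$

This function is $\frac12$-Lipschitz, because $|\tilde r_{P'}|\le1/8$ and every value of $\lambda$ other than 1 is at most $1/2$.

Put $\Delta=bT/(4B)$. By (10), $\Delta\ge H/(16B)\ge2\varepsilon H$. Call $\Delta/2$ the *target* when $P=P'$, and $-\Delta/2$ otherwise.

Along the trajectory that starts with $a_P$, the full blocks contribute $\frac b2\sum_{l\le T}h_{P'}(X_{P,l})$. The truncated block contributes at most $b/8$ in absolute value. By (7) and (11), the return under $\tilde r_{P'}$ differs from the target by at most

$$\frac{bT\delta}4+\frac b8\le\frac{(H-1)\delta}4,$$

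where we used $T\delta\ge1$ and $2bT\le H-1$.

We can therefore meet the target exactly by adding one constant from $[-\delta/4,\delta/4]$ to the reward at all of $s_{P,1},\dots,s_{P,H-1}$. Do this for every $P$. The constructed states are $\delta$-separated, so the correction is $\frac12$-Lipschitz. The corrected reward $r_{P'}$ is then 1-Lipschitz and bounded by 1. Extend it to $\mathcal S$ by McShane's theorem, and let it ignore the action. □

**Lemma A.4.** *Both upper bounds in (8) hold.*

*Proof.* For the first bound, we use the performance difference identity (Kakade & Langford, 2002). Fix an action $a^\circ$. For a pair $z$ reachable at step $t$, let $\Phi_t(z)$ be the reward collected from step $t$ onward when all later actions are $a^\circ$. By Assumptions 2.1 and 2.2, $\Phi_t$ is $H^2$-Lipschitz on these pairs. Hence

$$D_t(s,a)=\Phi_t(s,a)-\Phi_t(s,a^\circ)$$

is $2H^2$-Lipschitz. Each value of $D_t$ is the preference between two trajectories with a common prefix, so two episodes measure it.

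Cut the cube into $\lceil4H^2/\varepsilon\rceil^d$ equal cells. For each $t$, measure $D_t$ at one reachable pair in every cell that contains one. This determines all the $D_t$ to within $\varepsilon/2$.

Let $\tau^\circ$ always play $a^\circ$. Telescoping gives $g(\tau,\tau^\circ)=\sum_tD_t(z_t)$. We thus know $g(\tau,\tau^\circ)$ to within $\varepsilon H/2$ for every $\tau$, and a maximizer of the estimate is $\varepsilon$-optimal.

For the second bound, cut the cube into $J=\lceil4/\varepsilon\rceil^d$ equal cells. Assign each trajectory its vector of visit frequencies, rounded down to multiples of $\varepsilon/(2J)$. If two trajectories have the same vector, their average rewards differ by at most

$$2\cdot\frac\varepsilon4+J\cdot\frac{\varepsilon}{2J}=\varepsilon.$$

There are at most $(1+2J/\varepsilon)^J\le\exp(2J^2/\varepsilon)$ vectors. Play one trajectory for each attainable vector and output the best. □

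*Proof of Theorem 4.2.* The upper bound is Lemma A.4. For the lower bound, let $M_*=\min\{H^{d/20},(1/\varepsilon)^E\}\ge64$. Apply Lemma A.3 with $M=\lfloor M_*\rfloor$, and draw $P'$ uniformly.

Fix the random seed of a learner that uses $K$ episodes, and consider its run when every comparison returns zero. The trajectories it plays and the one it outputs use at most $K+1$ first actions. If $a_{P'}$ is not among them, the true run under $r_{P'}$ is identical to this one, and the output loses $\Delta>\varepsilon H$.

The average success probability is therefore at most $(K+1)/M$. Success probability $2/3$ requires $K\ge2M/3-1\ge M_*/2$.

Finally, if $\varepsilon\ge1/d$, then $E=(1/\varepsilon)^{d/2400}$ and $1/\varepsilon\le H$. Taking logarithms in (8) gives the last assertion. □
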